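\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\prcore}{prcore}
\def\cvd{\hfill $\Box$}

\title{\bf\large A Direct Proof of Proper Separation between Convex Sets in Groups and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} This note gives a short, self-contained proof of a theorem of Li and Mastroeni: in a commutative group, a convex set with nonempty pseudo relative core can be properly separated from every point outside that core. The graph of the separating function is obtained by one application of Zorn's lemma. No earlier separation or extension theorem is used. As an application, we recover their separation theorems for two convex sets and for two convex cones under weaker divisibility assumptions.

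\medskip
{\bf Key words.} Commutative groups, convex sets, pseudo relative core, proper separation

\medskip
{\bf AMS subject classifications.} 46A22, 52A01

\section{Introduction}

Separation of convex sets is the source of most duality results and multiplier rules in optimization. In a real vector space, a convex set with nonempty intrinsic core can be properly separated from any point outside that core; see \cite{DR23,Hol75}. When scalars are not available, additive functions replace linear ones, as in the theorems of Kaufman \cite{Kau66} and P\'ales \cite{Pal89} for semigroups.

Borwein and Giladi \cite{BG18} developed convex analysis in groups, including a Hahn-Banach theorem. From it, Li and Mastroeni \cite{LM24} derived separation theorems for convex sets with nonempty quasi core. Recently, they showed that a nonempty pseudo relative core suffices \cite[Theorems 5.1--5.4]{LM26}, which settled a question they had raised earlier.

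Their proof, the only one we know of, runs as follows. To separate $C$ from $x^0\notin C$, take $y^0\in\prcore C$ and form the subgroup $X':=\cone(C-y^0)$. If $x^0-y^0\in X'$, the quasi core theorem is applied inside $X'$. Otherwise, an additive function is constructed explicitly on a larger subgroup. In both cases, the function is then extended to the whole group by \cite[Lemma 5.1]{LM26}. There are thus two transfinite constructions, one behind the quasi core theorem and one in the extension lemma. Points of $C\setminus\prcore C$ need a further argument with an auxiliary cone.

The present note offers two things.
\begin{itemize}
\item We prove the theorem from the definitions by a single construction, which is the same for every position of $x^0$. The point is that the pseudo relative core forces the lower and the upper bounds for a new value of the function to be either both present or both absent. This lets us work in the whole group from the start.

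\item We deduce a separation theorem for two sets that contains \cite[Theorem 5.4]{LM26}. It also gives \cite[Theorem 5.5]{LM26} with divisibility in place of unique divisibility, and \cite[Theorem 5.6]{LM26} with no divisibility at all.
\end{itemize}

The idea of adjoining one element at a time, with a value chosen between lower and upper bounds, is not ours. It is the classical method of Helly, M.~Riesz, Hahn and Banach, and it was used for ordered commutative groups by Goodearl and Handelman \cite{GH76}. Handling partial functions through their graphs is also a standard device. Remark \ref{Rm:compare} explains how our argument differs from the usual one.

Section 2 fixes the terminology. Section 3 contains the proof of the main theorem, and section 4 treats the separation between two sets.

\section{Basic concepts and notations}

Throughout, $X$ is a commutative group, written additively and possibly with torsion. We write $\mathbb N:=\{1,2,\dots\}$ and $\mathbb Z_+:=\mathbb N\cup\{0\}$. The group $X$ is divisible if the equation $nw=z$ has a solution $w\in X$ for all $n\in\mathbb N$ and $z\in X$. For $A\subseteq X$ and $n\in\mathbb N$, let
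\[
nA:=\{x^1+\cdots+x^n: x^1,\dots,x^n\in A\},\qquad 0A:=\{0\}.
\]
Counting summands shows that, for $k,k',n,n'\in\mathbb Z_+$,
\begin{equation}\label{count}
z\in nA,\quad z'\in n'A\quad\Longrightarrow\quad k'z+kz'\in(k'n+kn')A.
\end{equation}

The next two definitions are those of \cite{BG18,LM24,LM26}, with positive integer coefficients written as repeated summands.

\begin{definition}{\rm (Convex set, convex cone and pseudo relative core)} For $A\subseteq X$, let
\begin{align*}
\conv A&:=\{x\in X: nx\in nA\text{ for some }n\in\mathbb N\},\\
\cone A&:=\{x\in X: rx\in nA\text{ for some }r,n\in\mathbb N\},\\
\prcore A&:=\{x\in A:\cone(A-x)\text{ is a subgroup of }X\}.
\end{align*}
The set $A$ is convex if $\conv A=A$, and is a convex cone if $\cone A=A$. The set $\prcore A$ is its pseudo relative core.
\end{definition}

\begin{definition}{\rm (Proper separation)} Nonempty sets $A,B\subseteq X$ are properly separable if some additive function $a:X\to\mathbb R$ satisfies $a(u)\le a(v)$ for all $u\in A$ and $v\in B$, with strict inequality for at least one pair. A point is identified with the corresponding singleton.
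\end{definition}

A function with this property is necessarily nonzero. The following observation is needed only when the point to be separated belongs to the set.

\begin{proposition}\label{Pro:cone} Let $A,B\subseteq X$. Then $\cone A$ contains $A$ and is closed under addition. If $B\subseteq\cone A$, then $\cone B\subseteq\cone A$.
\end{proposition}
{\bf Proof.} Taking $r=n=1$ gives $A\subseteq\cone A$. If $rx\in nA$ and $r'x'\in n'A$, then $rr'(x+x')\in(r'n+rn')A$ by \eqref{count}. Finally, if $B\subseteq\cone A$ and $rx\in nB$, then $rx\in\cone A$ by closure under addition, and so $x\in\cone A$. \cvd

\section{Separation theorems between a point and a convex set in groups}

In this section, we prove the main theorem. Case (i) covers a convex set $C$ and a point $x^0\notin C$, which is \cite[Theorem 5.1]{LM26}. Case (ii) is \cite[Theorem 5.2]{LM26}.

\begin{theorem}\label{Thm:main}{\rm (Proper separation between a point and a set)} Let $C\subseteq X$, $y^0\in\prcore C$ and $x^0\in X$. Assume that one of the following holds:
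\begin{itemize}
\item[\rm(i)] $x^0\notin\conv C$.
\item[\rm(ii)] $x^0\in C\setminus\prcore C$.
\end{itemize}
Then there is an additive function $a:X\to\mathbb R$ such that $a(x)\le a(x^0)$ for all $x\in C$ and $a(y^0)<a(x^0)$. In particular, $C$ and $x^0$ are properly separable.
\end{theorem}
{\bf Proof.} The assumptions and the conclusion are invariant under translation, so let $y^0=0$. Then $0\in C$, and $K:=\cone C$ is a subgroup containing $nC$ for every $n\in\mathbb Z_+$. Call a subgroup $G$ of $X\times\mathbb R$ \emph{admissible} if
\begin{equation}\label{adm}
(y,s)\in G,\quad n\in\mathbb Z_+,\quad y\in nC\quad\Longrightarrow\quad s\le n.
\end{equation}

\emph{Step 1. The subgroup generated by $(x^0,1)$ is admissible.} Otherwise $kx^0\in nC$ for some integers $k>n\ge0$. Since $0\in C$, we have $nC\subseteq kC$, so $x^0\in\conv C$. This rules out (i).

Under (ii), we have $0\in C-x^0$, and so
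\[
(k-n)x^0\in n(C-x^0)\subseteq(n+1)(C-x^0).
\]
Thus $x^0\in K':=\cone(C-x^0)$. Now $C=(C-x^0)+x^0\subseteq K'$ and $C-x^0\subseteq K-K=K$, so $K'=K$ by Proposition \ref{Pro:cone}. Hence $x^0\in\prcore C$, which contradicts (ii).

\medskip
The union of a nonempty chain of admissible subgroups is an admissible subgroup. By Zorn's lemma, $(x^0,1)$ therefore lies in a maximal admissible subgroup $G$.

\medskip
\emph{Step 2. For every $x\in X$ there is $t\in\mathbb R$ with $(x,t)\in G$.} By maximality, it is enough to find $t$ such that $G+\mathbb Z(x,t)$ is admissible, that is,
\[
s+kt\le n\quad\text{whenever}\quad (y,s)\in G,\ k\in\mathbb Z,\ n\in\mathbb Z_+,\ y+kx\in nC.
\]
For $k=0$ this is \eqref{adm}. The conditions with $k\ne0$ say that $l\le t\le u$ for all $l\in L$ and $u\in U$, where
\begin{align*}
L&:=\Big\{\frac{s'-n'}{k'}:(y',s')\in G,\ k'\in\mathbb N,\ n'\in\mathbb Z_+,\ y'-k'x\in n'C\Big\},\\
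U&:=\Big\{\frac{n-s}{k}:(y,s)\in G,\ k\in\mathbb N,\ n\in\mathbb Z_+,\ y+kx\in nC\Big\}.
\end{align*}

If both sets are empty, take $t:=0$. Otherwise $y+kx\in K$ for some $(y,s)\in G$ and some integer $k\ne0$. As $K$ is a subgroup, $-y-kx\in K$, which means that
\[
-ry-rkx\in mC\quad\text{for some }r,m\in\mathbb N.
\]
Since $(-ry,-rs)\in G$ and the integers $k$ and $-rk$ have opposite signs, both $L$ and $U$ are nonempty.

Next, take any element of $L$ and any element of $U$, written as in their definitions. By \eqref{count},
\[
k'y+ky'=k'(y+kx)+k(y'-k'x)\in(k'n+kn')C.
\]
Applying \eqref{adm} to $k'(y,s)+k(y',s')\in G$ gives $k's+ks'\le k'n+kn'$, that is,
\[
\frac{s'-n'}{k'}\le\frac{n-s}{k}.
\]
Hence $t:=\sup L$ is finite and satisfies all the conditions.

\medskip
\emph{Step 3. $G$ is the graph of the required function.} If $(x,t),(x,t')\in G$, then $(0,\pm(t-t'))\in G$, so $t=t'$ by \eqref{adm} with $n=0$. Together with Step 2, this shows that $G$ is the graph of a function $a:X\to\mathbb R$, which is additive because $G$ is a subgroup. By \eqref{adm} with $n=1$, we have $a(x)\le1=a(x^0)$ for all $x\in C$. Finally, $a(y^0)=a(0)=0<1$. \cvd

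\begin{remark}\label{Rm:compare}{\rm In the usual one-step extension, the hypotheses guarantee that $L$ and $U$ are nonempty. One assumes a finite sublinear majorant, an order unit, or a majorizing subspace together with a generating cone; see, e.g., \cite[Definition 2.12 and Theorem 2.14]{PT09}. Here such a guarantee is available only for $x\in K$. Results of that kind therefore give a function on a subgroup, and a second extension is still required. Step 2 avoids it, since all that matters is that $L$ is empty exactly when $U$ is. Moreover, the instance $n=0$ of \eqref{adm} replaces every verification that a function is well defined. This is why the order of $x$, and its relations with the elements already treated, need no discussion.}
\end{remark}

Theorem \ref{Thm:main} yields the full characterization given in \cite[Theorem 5.3 and Proposition 5.2]{LM26}. The easy necessity part is argued as there.

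\begin{theorem}\label{Thm:iff}{\rm (Characterization of proper separation)} Let $C\subseteq X$ be convex with $\prcore C\ne\emptyset$, and let $x^0\in X$. Then $C$ and $x^0$ are properly separable if and only if $x^0\notin\prcore C$.
\end{theorem}
{\bf Proof.} Necessity. Let $x^0\in\prcore C$, and let $a$ be additive with $a\le a(x^0)$ on $C$. Then $a\le0$ on the subgroup $\cone(C-x^0)$, so $a$ vanishes there. Hence $a=a(x^0)$ on $C$, and the separation is not proper.

Sufficiency. Apply Theorem \ref{Thm:main} (i) if $x^0\notin C$, and Theorem \ref{Thm:main} (ii) if $x^0\in C$. \cvd

\section{Applications to the separation between two sets in groups}

In this section, we pass from two sets to their difference, as in \cite{LM26}. Theorem \ref{Thm:main} does not require the difference to be convex.

\begin{theorem}\label{Thm:two}{\rm (Proper separation between two sets)} Let $C,D\subseteq X$ satisfy $\prcore(C-D)\ne\emptyset$ and
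\begin{equation}\label{disj}
nC\cap nD=\emptyset,\quad\forall n\in\mathbb N.
\end{equation}
Then $C$ and $D$ are properly separable.
\end{theorem}
{\bf Proof.} Since $n(C-D)=nC-nD$, condition \eqref{disj} is equivalent to $0\notin\conv(C-D)$. Theorem \ref{Thm:main} (i) gives an additive function $a$ with $a(u)-a(v)=a(u-v)\le0$ for all $u\in C$ and $v\in D$, and with strict inequality for some pair. \cvd

\begin{corollary}\label{Cor:two}{\rm (Proper separation between convex sets or cones)} Let $C,D\subseteq X$ be disjoint convex sets with $\prcore(C-D)\ne\emptyset$. Each of the following conditions implies that $C$ and $D$ are properly separable:
\begin{itemize}
\item[\rm(i)] $C-D$ is convex.
\item[\rm(ii)] $X$ is divisible.
\item[\rm(iii)] $C$ and $D$ are convex cones.
\end{itemize}
In case {\rm(iii)}, the separating function satisfies $a(u)\le0\le a(v)$ for all $u\in C$ and $v\in D$.
\end{corollary}
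{\bf Proof.} We verify \eqref{disj} in each case.

(i) We have $0\notin C-D=\conv(C-D)$.

(ii) If $z\in nC\cap nD$, choose $w$ with $nw=z$. Convexity gives $w\in C\cap D$, a contradiction.

(iii) We have $nC\subseteq C$ and $nD\subseteq D$, so \eqref{disj} holds. For $u\in C$, $v\in D$ and $n\in\mathbb N$, the separating function then satisfies $na(u)\le a(v)$ and $a(u)\le na(v)$. Dividing by $n$ and letting $n\to+\infty$ gives $a(u)\le0\le a(v)$. \cvd

\begin{remark}{\rm Case (i) is \cite[Theorem 5.4]{LM26}. Case (ii) was proved in \cite[Theorem 5.5]{LM26} for uniquely divisible groups, and case (iii) in \cite[Theorem 5.6]{LM26} for divisible groups.}
\end{remark}

In general, \eqref{disj} cannot be weakened to $C\cap D=\emptyset$, even for convex sets.

\begin{example}{\rm In $X:=\mathbb Z^2$, the sets $C:=\{x:x_1-x_2=0\}$ and $D:=\{x:x_1+x_2=1\}$ are convex, and they are disjoint by parity. The set $C-D$ is a coset of $H:=\mathbb Z(1,1)+\mathbb Z(1,-1)$. Since $2x\in H$ for all $x\in X$, we have $\cone H=X$, and so $\prcore(C-D)=C-D\neq\emptyset$. However, an additive function that is bounded above on $C$ and below on $D$ vanishes at $(1,1)$ and $(1,-1)$, hence on $X$.}
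\end{example}

\section{Conclusions}

The separation theorem of Li and Mastroeni follows from one maximal subgroup of $X\times\mathbb R$, using only Zorn's lemma and the completeness of $\mathbb R$. The assumption on the point makes the initial cyclic subgroup admissible, and the pseudo relative core makes the maximal subgroup project onto $X$. For two sets, divisibility serves only to verify \eqref{disj}, which holds automatically for disjoint convex cones.

\begin{thebibliography}{9}

\bibitem{BG18} J. M. Borwein and O. Giladi, Convex analysis in groups and semigroups: a sampler, Math. Program., Ser. B, 168 (2018), pp. 11--53.

\bibitem{DR23} R. D\'iaz Mill\'an and V. Roshchina, The intrinsic core and minimal faces of convex sets in general vector spaces, Set-Valued Var. Anal., 31 (2023); arXiv:2107.07730.

\bibitem{GH76} K. R. Goodearl and D. Handelman, Rank functions and $K_0$ of regular rings, J. Pure Appl. Algebra, 7 (1976), pp. 195--216.

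\bibitem{Hol75} R. B. Holmes, Geometric Functional Analysis and its Applications, Springer-Verlag, New York, 1975.

\bibitem{Kau66} R. Kaufman, Interpolation of additive functionals, Studia Math., 27 (1966), pp. 269--272.

\bibitem{LM24} J. Li and G. Mastroeni, Convex analysis in groups and semigroups and applications to separation and optimization, J. Convex Anal., 32 (2025), pp. 989--1022.

\bibitem{LM26} J. Li and G. Mastroeni, New separation theorems between convex sets in groups and applications, arXiv:2611.39590, 2026.

\bibitem{Pal89} Zs. P\'ales, A Hahn-Banach theorem for separation of semigroups and its applications, Aequationes Math., 37 (1989), pp. 141--161.

\bibitem{PT09} V. I. Paulsen and M. Tomforde, Vector spaces with an order unit, Indiana Univ. Math. J., 58 (2009), pp. 1319--1359; arXiv:0712.2613.

\end{thebibliography}
\end{document}
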